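\documentclass[11pt]{llncs}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\alg}{\textsc{SS-Momentum}}
\newcommand{\Row}{\textsc{Row}}
\newcommand{\Col}{\textsc{Column}}
\newcommand{\Smooth}{\textsc{Smooth}}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\old}{\mathit{old}}
\newcommand{\new}{\mathit{new}}

\begin{document}

\title{Self-stabilizing Numerical Iterative Computation without Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sensor network often has to maintain the solution of a linear system $Wu=v$
while the readings keep changing and the memory of the nodes may have been
corrupted. Hoch, Bickson and Dolev showed that the Jacobi iteration does this
when $W$ is normalized and diagonally dominant. Both its error bound and its rate
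depend on the margin of dominance.

We solve the problem for every invertible $W$, in a synchronous network with
two-way links and exact real arithmetic. Each node knows its own row, a bound $N$
on the number of nodes, and a bound $\kappa$ on the Skeel condition number of $W$.
It keeps a constant number of variables and sends three scalars to each neighbor
per round. Fix $\eta\in(0,1]$. If the readings stay within $\delta$ of $v$, then
from any configuration the maximum error is at most
$(1+\eta)\|W^{-1}\|_\infty\delta$ plus a transient. After
$O(\kappa\log(2N\kappa)/\eta)$ rounds the transient decays at rate
$1-\Omega(1/(\kappa\log(2N\kappa)))$. No algorithm can bring the coefficient of
$\delta$ below $\|W^{-1}\|_\infty$.

With one globally precomputed weight per node, the rate becomes
$1-\Omega(1/\kappa)$. For symmetric positive definite $W$, given a bound on the
spread of the row norms, it becomes $1-\Omega(1/\sqrt\kappa)$ without such
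weights. For fixed $\eta$, these two variants use the optimal worst-case number of
rounds, up to a constant factor, when the target error is polynomially small and
the network is large enough.
\end{abstract}

\section{Introduction}

Sensor calibration, localization and ranking can all be written as a sparse linear
system $Wu=v$. Node $i$ holds row $i$ of $W$, measures $v_i$, and has to output
$u_i$. In a deployed network the measurements never settle, and a transient fault
may leave arbitrary values in memory. One therefore wants a
\emph{self-stabilizing} algorithm~\cite{Dolev}: whatever the initial state, once
the inputs remain close to some $v$, the outputs should approach a small
neighborhood of $u=W^{-1}v$.

Hoch, Bickson and Dolev~\cite{HBD} formalized this problem and analyzed the Jacobi
iteration. Throughout, $\nm\cdot$ is the maximum norm or the matrix norm that it
induces. Let $A$ be the inverse of the diagonal part of $W$, and let $B=I-AW$.
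Their main theorem assumes that $W$ is \emph{normalized diagonally dominant}, that
is, $|W_{ii}|\ge1$ and $|W_{ii}|>\sum_{j\ne i}|W_{ij}|$ for all $i$. If all inputs
are within $\delta$ of $v$, it bounds the error after $\Delta t$ rounds by
\begin{equation}\label{eq:hbd}
 c_1\delta+c_2^{\Delta t}\cdot(\text{initial error}),\qquad
 c_1=\frac{\nm A}{1-\nm B},\quad c_2=\nm B .
\end{equation}

Diagonal dominance is a strong requirement. Even when it holds, the margin
$1-\nm B$ may be tiny for a system that is perfectly well conditioned. The
quantities that belong to the problem itself are the sensitivity $\nm{W^{-1}}$ and
the Skeel condition number~\cite{Skeel}
\[
 \kappa(W)=\nm{\,|W^{-1}|\,|W|\,}\le\nm{W}\nm{W^{-1}},
\]
where $|\cdot|$ is taken entrywise. For a diagonally dominant matrix,
$W^{-1}=(I-B)^{-1}A$ gives $\nm{W^{-1}}\le\nm A/(1-\nm B)$ and
$\kappa(W)\le2/(1-\nm B)$. Both gaps can be arbitrarily large
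(Example~\ref{ex:rot}). Can a lightweight self-stabilizing algorithm handle every
invertible $W$, with an error and a rate governed by these two quantities?

We show that it can, provided that rounds are synchronous, links are two-way,
arithmetic is exact, and the nodes know bounds $N\ge n$ and $\kappa\ge\kappa(W)$.
For any chosen $\eta\in(0,1]$, our three algorithms all achieve
\[
 c_1=(1+\eta)\nm{W^{-1}},
\]
and no algorithm achieves $c_1<\nm{W^{-1}}$. Their rates are listed below, with
$\Lambda=\log(2N\kappa)$. The geometric decay starts after a delay $t_0$. It has a
prefactor polynomial in $N$, $\kappa$ and $\Gamma$, where $\Gamma$ is a known
bound on the spread of the row norms that is needed only in the last line.

\begin{center}\small
\begin{tabular}{l|l|l|l}
 & matrices and extra knowledge & $1-c_2$ & $t_0$\\ \hline
 \cite{HBD} & normalized diagonally dominant & $1-\nm B$ & $0$\\
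 Thm.~\ref{thm:main} & invertible & $\Omega(1/(\kappa\Lambda))$ & $O(\kappa\Lambda/\eta)$\\
 Thm.~\ref{thm:lin}(a) & invertible; one weight per node & $1/(8\kappa)$ & $O(\kappa\Lambda/\eta)$\\
 Thm.~\ref{thm:lin}(b) & symmetric positive definite; $\Gamma$ & $1/(4\sqrt\kappa)$ &
   $O(\sqrt\kappa\log(2\Gamma\kappa)/\eta)$
\end{tabular}
\end{center}

Each algorithm keeps a constant number of variables per node and sends at most
three scalars per message. None uses identifiers, a common round number or a
network-wide aggregate. Theorem~\ref{thm:lower} shows that the orders $\kappa$ and
$\sqrt\kappa$ cannot be improved in large networks, even with unbounded messages.

Several lines of work are related. The extended version~\cite{BHAD} of~\cite{HBD}
adds Gaussian inputs and keeps the same theorem for bounded ones. Bernstein and
Dall'Anese~\cite{BD} track moving fixed points of general contractions, with an
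error inversely proportional to the contraction margin. Cai, Zhang and
Fu~\cite{CZF} solve static systems with short messages under generalized diagonal
dominance. Projection methods~\cite{MLM,ALAH} need no dominance, but every node
stores and sends an estimate of the entire solution. Momentum on the normal
equations is governed by a Euclidean condition number, which can be
$\Omega(n^{1/3})$ while $\kappa(W)=O(1)$ (Example~\ref{ex:tree}). Momentum is also
known to amplify white noise~\cite{MRJ}.

The closest results on the rate come from centralized $\ell_\infty$ regression.
Sherman's area-convexity method~\cite{Sherman}, in the form of Jambulapati and
Tian~\cite{JT}, halves the residual of a \emph{static} system in
$O(\kappa\log n)$ iterations. So a near-linear dependence on $\kappa$ is not new
in that setting. That method starts from a prescribed state, must be restarted to
converge geometrically, and divides by a global sum in every iteration. The round
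bound of its distributed implementation for transshipment~\cite{GKZ} includes the
diameter of the network. To our knowledge, ours is the first constant-memory local
algorithm with such a rate, and the first to combine it with self-stabilization
and a nearly optimal $c_1$. We credit the ingredients that we borrow where they
are used.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:solution} describes the
algorithm \alg, and Section~\ref{sec:analysis} proves the main theorem.
Section~\ref{sec:lower} gives examples and lower bounds, Section~\ref{sec:ext}
gives the two faster variants, and Section~\ref{sec:disc} discusses what remains
open.

\section{Model and Problem Definition}\label{sec:model}

Let $W$ be an invertible real $n\times n$ matrix. Distinct nodes $i$ and $j$ are
\emph{neighbors} if $W_{ij}\neq0$ or $W_{ji}\ne0$. We write $\mathcal N[i]$ for the
set consisting of $i$ and its neighbors. In every round, node $i$ reads a real
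input $I_i$, sends one message to each member of $\mathcal N[i]$, receives their
messages, computes, and writes an output $O_i$. Algorithms are deterministic. As
in~\cite{HBD}, the weights and the parameters belong to the code and cannot be
corrupted. A \emph{configuration} $\C$ assigns to every variable an arbitrary
value in its declared range.

\begin{definition}[\cite{HBD}]
An input sequence is {\bf $\delta$-bounded} around $v$ if each of its vectors $I$
satisfies $\nm{I-v}\le\delta$. An algorithm {\bf $\epsilon$-always converges} if,
for every such sequence and every initial configuration $\C$, the output after
$\Delta t\ge1$ rounds satisfies $\nm{O-u}\le\epsilon(\Delta t,\delta,\C)$, where
$u=W^{-1}v$.
\end{definition}

The nodes know neither $v$ nor $\delta$. All our upper bounds have the form
\begin{equation}\label{eq:form}
 \epsilon(\Delta t,\delta,\C)=c_1\delta+c_0\,c_2^{(\Delta t-t_0)_+}Z(\C),
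\end{equation}
where $(x)_+=\max(x,0)$. Here $Z(\C)$ is the initial deviation in the maximum norm,
defined in Section~\ref{sec:solution}.

It is convenient to normalize the rows. Put
\[
 \omega_i=\sum_j|W_{ij}|,\qquad M=\diag(\omega)^{-1}W .
\]
Every row of $|M|$ sums to $1$, and $\nm{M^{-1}}=\kappa(W)\ge1$. Node $i$ knows its
row and its neighbors. All nodes know the same numbers $N\ge n$,
$\kappa\ge\kappa(W)$ and $\eta\in(0,1]$.

\section{Our Proposed Solution}\label{sec:solution}

The algorithm has two layers. The first turns the readings into a signal $w$ that
moves slowly and stays in the box of the readings. The exact solution $W^{-1}w$ is
then eventually within $\nm{W^{-1}}\delta$ of $u$. The second layer follows this
moving solution closely enough to add only an $\eta$ fraction to the error.

The first layer is a B-spline filter with two integer parameters, a length $\ell$
and an order $k$. Let $T=k\ell$, and let $\chi$ be the uniform distribution on
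$\{0,\dots,\ell-1\}$. Let $\psi=\chi^{*k}$ be its $k$-fold convolution, and let
$\Psi(c)=\sum_{l\le c}\psi(l)$. A node samples its input once every $T$ steps and
interpolates between its last two samples along $\Psi$. It counts these steps by
itself, and the counters of different nodes need not agree.

The second layer is a momentum iteration in the style of
Nesterov~\cite{Nesterov}. As the owner of equation $i$, node $i$ keeps the residual
$r_i$ and an \emph{envelope} $s_i$. The envelope is a decaying maximum of $|r_i|$,
of the kind used in AdaMax~\cite{KB}. As the owner of unknown $j$, node $j$ keeps
a position $y_j$, a velocity $q_j$ and a \emph{mass}
$m_j=\sum_i|M_{ij}|s_i^{p-2}$. Weighting an unknown by the equations in which it
occurs is Sherman's idea~\cite{Sherman}. Our weights, however, are never
normalized. The iteration is homogeneous, and it limits each velocity by a power of
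the local mass, so no node needs to know the global size of the error.

The parameters of \alg\ are
\begin{equation}\label{eq:par}
 p=20+\lceil4\log_2(N\kappa)\rceil,\quad a=\frac1{50p},\quad
 \theta=\frac a{4\kappa},\quad \ell=\Bigl\lceil\frac2{\theta\eta}\Bigr\rceil,\quad k=2 .
\end{equation}
A \emph{record} consists of the variables $c,\old,\new,r,s,y,q,m$. Here
$c\in\{0,\dots,T-1\}$, the variables $s$ and $m$ are nonnegative reals, and the
rest are reals. The code is in Figure~\ref{fig:alg}. A quotient with denominator
$0$ is taken to be $0$, and $\operatorname{clip}(x,b)$ is the point of $[-b,b]$
nearest to $x$.

\begin{figure}[t]
\hrule\vspace{1mm}
\small
\noindent Algorithm \alg\hfill\textit{/* code for node $i$, which holds two records */}
\vspace{1mm}\hrule
\begin{tabbing}
\texttt{00:}\ \=\quad\=\kill
\texttt{01:}\>In every round:\\
\texttt{02:}\>\>run \Row\ on the first record and, concurrently, \Col\ on the second;\\
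\texttt{03:}\>\>exchange the two records.\\[1.5mm]
\>\Smooth:\\
\texttt{04:}\>\>$c_i:=(c_i+1)\bmod T$;\quad
   {\bf if} $c_i=0$ {\bf then} $(\old_i,\new_i):=(\new_i,I_i)$;\\
\texttt{05:}\>\>$w_i:=\old_i+\Psi(c_i)(\new_i-\old_i)$.\\[1.5mm]
\>\Row:\\
\texttt{06:}\>\>{\bf send} $y_i$ to each $j\in\mathcal N[i]$;\quad call \Smooth;\\
\texttt{07:}\>\>$r_i:=\sum_jM_{ij}y_j-w_i/\omega_i$.\\[1.5mm]
\>\Col:\\
\texttt{08:}\>\>$s_i:=\max((1-\theta)s_i,|r_i|)$;\quad $\gamma_i:=r_i^{2p-1}/s_i^{p}$;\\
\texttt{09:}\>\>{\bf send} $(M_{ij}\gamma_i,\ |M_{ij}|s_i^{p-2})$ to each $j\in\mathcal N[i]$;\\
\texttt{10:}\>\>$(g_i,\mu_i):=$ the sum of the pairs received;\\
\texttt{11:}\>\>$x_i:=y_i-ag_i/\mu_i$;\quad {\bf output} $x_i$;\\
\texttt{12:}\>\>$q_i:=\operatorname{clip}\bigl((m_iq_i-ag_i)/\mu_i,\ a\mu_i^{1/(p-2)}\bigr)$;\\
\texttt{13:}\>\>$m_i:=\mu_i$;\quad $y_i:=x_i+q_i$.
\end{tabbing}
\hrule
\caption{A self-stabilizing algorithm for an arbitrary invertible matrix.}\label{fig:alg}
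\end{figure}

\begin{remark}\label{rem:threads}
An \emph{iteration} is a call of \Row\ followed by a call of \Col. It takes two
rounds, and the two records spare the nodes from agreeing on the parity of the
round. The records that start in the first position interact only with one
another, and so do those that start in the second. A run thus splits into two
independent \emph{threads}. The output of round $\Delta t$ comes from a thread
that has completed $\lfloor\Delta t/2\rfloor$ iterations, preceded by one lone
call of \Col\ if $\Delta t$ is odd. Each thread reads a subsequence of the input,
and this subsequence is again $\delta$-bounded.
\end{remark}

We define $Z(\C)$ as the largest of the numbers
\[
 |y_i-u_i|,\quad |r_i|,\quad s_i,\quad \nm{W^{-1}}|\old_i-v_i|,\quad
 \nm{W^{-1}}|\new_i-v_i|
\]
over all nodes and records. The initial counters, masses and velocities do not
enter our bounds.

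\section{Analysis of \alg}\label{sec:analysis}

Fix one thread, and an input sequence that is $\delta$-bounded around $v$. If the
sequence is finite, extend it by $v$. Put $R=\nm{W^{-1}}\delta$. Let $Z$ be any
positive number with $Z\ge Z(\C)$; in the end we let $Z$ decrease to $Z(\C)$.
Superscripts $t$ count iterations, $w^t$ is the vector computed by the $t$-th call
of \Smooth, and $z^t=W^{-1}w^t$ is the moving target. We write
$\nabla z^t=z^t-z^{t-1}$.

\begin{lemma}\label{lem:smooth}
For any $\ell,k\ge1$, the sequence $z$ extends to all integers $t$ so that
$z^t-u=\zeta^t+\xi^t$, where $\zeta^t=0$ for $t\le0$, $\xi^t=0$ for $t\ge2T-k$, and
\[
 \nm{\nabla^j\zeta^t}\le(2/\ell)^jR,\qquad \nm{\nabla^j\xi^t}\le(2/\ell)^jZ
 \qquad(0\le j\le k).
\]
\end{lemma}
\begin{proof}
For $t\ge1$, let $\bar v_i^t$ be the value of $\new_i$ after the $t$-th call. If
the counter of node $i$ starts at $c$, let $\bar v_i^t$ be the initial $\new_i$
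for $-c\le t\le0$, and the initial $\old_i$ for $t<-c$. After any call, the last
$c_i+1$ terms of $\bar v_i$ equal $\new_i$, and the $T$ terms before them equal
$\old_i$. Since $\psi$ is supported on $\{0,\dots,T-k\}$, we have $w=\psi*\bar v$.
We use this formula to define $w^t$ for $t\le0$.

Split $\bar v-v$ into two sequences. The first keeps the entries that come from
actual readings, and the second keeps those inherited from $\C$. The first is
bounded by $\delta$ and vanishes for $t\le0$. The second is bounded by
$Z/\nm{W^{-1}}$ and vanishes for $t\ge T$. Convolve each with $\psi$ and multiply
by $W^{-1}$ to obtain $\zeta$ and $\xi$. The bounds follow because
$\nabla^j\psi=(\nabla\chi)^{*j}*\chi^{*(k-j)}$ and $\sum_l|\nabla\chi(l)|=2/\ell$.
\qed
\end{proof}

We turn to the second layer. Consider the state after iteration $t\ge1$, and put
\[
 e=x-z^t,\qquad d=z^{t+1}-z^t,\qquad h=\theta e-d,\qquad f_j=ag_j/m_j .
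\]
We have $|r_i|\le s_i$, hence $|\gamma_i|\le s_i^{p-1}$ and $|g_j|\le\nm s m_j$.
Also $Me=r-Mf$. So, whatever the initial configuration was,
\begin{equation}\label{eq:wf}
\begin{gathered}
 m_j=\sum_i|M_{ij}|s_i^{p-2},\qquad |q_j|\le a\,m_j^{1/(p-2)},\\
 \nm f\le a\nm s,\qquad |(Me)_i|\le s_i+a\nm s .
\end{gathered}
\end{equation}

For real $r$ and $s\ge0$, define
\[
 \varphi(r,s)=\sigma^p+r^{2p}/\sigma^p,\qquad\text{where }\sigma=\max(s,|r|).
\]
This function is positively homogeneous of degree $p$. It satisfies
$\varphi(r,s)=\varphi(r,\sigma)$ and $\sigma^p\le\varphi\le2\sigma^p$. As a
function of $r$, it equals $s^p+r^{2p}/s^p$ on $[-s,s]$ and $2|r|^p$ outside. It is
therefore continuously differentiable and convex in $r$, with
\begin{equation}\label{eq:phi}
 \partial_r\varphi=2p\,r^{2p-1}/\sigma^p,\qquad
 0\le\partial_r^2\varphi\le4p^2\sigma^{p-2}\quad(|r|\ne s).
\end{equation}

Our potential is an energy plus a small cross term, as in the analysis of
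Hamiltonian descent~\cite{Maddison}. Let $L=100p^2$, so that $La=2p$ and
$La^2=1/25$. Put
\[
 \Phi=\sum_i\varphi((Me)_i,s_i),\qquad K=\frac L2\sum_jm_jq_j^2,\qquad
 V=\Phi+K+L\sum_jm_jq_jh_j .
\]
The speed limit in Line~12 keeps $V$ close to $\Phi$.

\begin{lemma}\label{lem:size}
Let $S>0$ and $\nm d\le aS/4$.
\begin{enumerate}
\item[(a)] If $\Phi\le S^p$, then $\nm s\le S$, $\nm{Me}\le S$,
$\sum_jm_j\le\sqrt2\,S^{p-2}$, $\nm q\le1.1aS$, $\nm h\le aS/2$, $K\le S^p/20$ and
$|V-\Phi|\le S^p/10$.
\item[(b)] If $V\le S^p/2$, then $\Phi\le S^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two bounds follow from $\varphi\ge\sigma^p$. By H\"older's
inequality and $p\ge4\log_2n$,
\[
 \sum_jm_j=\sum_is_i^{p-2}\le n^{2/p}S^{p-2}\le\sqrt2\,S^{p-2}.
\]
Since $p\ge20$ and $2^{1/18}<1.1$, Eq.~\eqref{eq:wf} gives $\nm q\le1.1aS$. Next,
$\nm h\le\theta\kappa\nm{Me}+\nm d\le aS/2$. Finally, $K$ is at most
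$(1.21\sqrt2/50)S^p$, and the cross term is at most $(1.1\sqrt2/50)S^p$ in absolute
value. Both are below $S^p/20$.

(b) If $\Phi>S^p$, apply (a) with $\Phi^{1/p}$ in place of $S$. This gives
$V\ge0.9\,\Phi>S^p/2$.
\qed
\end{proof}

The next lemma is the heart of the proof. Primes mark the values after iteration
$t+1$.

\begin{lemma}\label{lem:step}
Let $S>0$. If $V\le S^p/2$, $\nm d\le aS/4$ and $\nm{d'-d}\le a\theta S$, then
$V'\le\bigl((1-\theta/2)S\bigr)^p/2$.
\end{lemma}
\begin{proof}
The iteration is homogeneous: if $x,z,q,s$ are multiplied by a positive number,
then $m$ is multiplied by its $(p-2)$-th power and $V$ by its $p$-th power. So we
may take $S=1$. All the bounds of Lemma~\ref{lem:size}(a) hold. The code gives
\[
 r'=M(e+q-d),\qquad e'=e+q-d-f' .
\]
Put $\nu=2^{2-p}$ and $b_j=\sum_i|M_{ij}|$, so that $\sum_jb_j=n$. By
Eq.~\eqref{eq:par},
\begin{equation}\label{eq:nu}
 \theta p=\frac1{200\kappa},\qquad n\nu\le\frac{2^{-18}}\kappa\le\frac{\theta p}{50}.
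\end{equation}

\smallskip\noindent\emph{Step 1: the masses change slowly, up to a negligible
term.} For $\sigma\ge0$ we have $\sigma+5a\le(1+\frac1{5p})\max(\sigma,\frac12)$.
Since $(1+\frac1{5p})^p\le\exp(1/5)<5/4$, it follows that
\begin{equation}\label{eq:grow}
 (\sigma+5a)^{p-2}\le\tfrac54(\sigma^{p-2}+\nu).
\end{equation}
By Eq.~\eqref{eq:wf}, $|r_i'|\le s_i+a+1.1a+a/4$. Thus
$(1-\theta)s_i\le s_i'\le s_i+3a$, and so
\begin{equation}\label{eq:mass}
 (1-\theta p)\,m_j\le m_j'\le\tfrac54(m_j+\nu b_j).
\end{equation}
In particular $\sum_jm_j'\le\frac54(\sqrt2+n\nu)\le2$. Now Eq.~\eqref{eq:wf} gives
$\nm{q'}\le1.1a$ and $\nm{f'}\le a(1+3a)\le1.1a$. An index $j$ with $m_j'=0$ has
$m_j=g_j'=0$. It contributes nothing to the mass-weighted sums below, and we omit
it from them.

\smallskip\noindent\emph{Step 2: the change in $\Phi$.} The convex function
$\varphi(\cdot,(1-\theta)s_i)$ has value $\varphi(r_i',s_i')$ and derivative
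$2p\gamma_i'$ at $r_i'$. By homogeneity, its value at $(1-\theta)(Me)_i$ is
$(1-\theta)^p\varphi((Me)_i,s_i)$. Moreover $r'-(1-\theta)Me=M(q+h)$ and
$g'=M^{\sf T}\gamma'$. Convexity therefore yields
\[
 \sum_i\varphi(r_i',s_i')\le(1-\theta)^p\Phi+2p\sum_jg_j'(q_j+h_j).
\]
Next expand $\varphi(\cdot,s_i')$ from $r_i'$ to $(Me')_i=r_i'-(Mf')_i$. The
derivative at $r_i'$ is again $2p\gamma_i'$. On this segment
$\sigma\le s_i'+1.1a$. By Eqs.~\eqref{eq:phi} and~\eqref{eq:grow} and Jensen's
inequality, the Taylor remainder is at most
\[
 \tfrac52p^2\bigl((s_i')^{p-2}+\nu\bigr)\sum_j|M_{ij}|(f_j')^2 .
\]
The remainders sum to at most $\frac L4\sum_jm_j'(f_j')^2+0.01\,n\nu$. Since
$2pg_j'=Lm_j'f_j'$, we obtain
\begin{equation}\label{eq:pot}
 \Phi'\le(1-\theta)^p\Phi+L\sum_jm_j'f_j'\bigl(q_j+h_j-\tfrac34f_j'\bigr)+0.01\,n\nu .
\end{equation}

\smallskip\noindent\emph{Step 3: the velocity update before clipping.} Let
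$J(m,q,h)=m(q^2/2+qh)$, so that $V=\Phi+L\sum_jJ(m_j,q_j,h_j)$. Fix $j$ and drop
the index. The unclipped velocity is $\tilde q=mq/m'-f'$. Put $D=m'-m$. Expanding,
and then using $Df'q\le m'(f')^2/4+D^2q^2/m'$, we get
\begin{align*}
 &J(m',\tilde q,h)+m'f'\bigl(q+h-\tfrac34f'\bigr)-J(m,q,h)\\
 &\qquad=-\frac{mDq^2}{2m'}+Df'q-\frac{m'(f')^2}4
 \ \le\ \frac D{m'}\Bigl(D-\frac m2\Bigr)q^2 .
\end{align*}
We bound the last expression in three cases.
\begin{itemize}
\item If $0\le D\le m/2$, it is at most $0$.
\item If $D<0$, then $|D|\le\theta pm$ by Eq.~\eqref{eq:mass}. The expression is at
most $\frac{\theta p}{1-\theta p}(\theta p+\frac12)mq^2\le\theta p\,mq^2$.
\item If $D>m/2$, then $m<\frac23m'$, and Eq.~\eqref{eq:mass} gives
$m'\le7.5\,\nu b_j$. The expression is at most $m'q^2\le9.1\,a^2\nu b_j$.
\end{itemize}
Multiply by $L$ and sum over $j$. The total is at most
$2\theta pK+0.37\,n\nu\le0.1\,\theta p+0.37\,n\nu$. Together with
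Eq.~\eqref{eq:pot}, and with $\beta=1-(1-\theta)^p$, this gives
\begin{equation}\label{eq:kick}
 \Phi'+L\sum_jJ(m_j',\tilde q_j,h_j)\le V-\beta\Phi+0.1\,\theta p+0.38\,n\nu .
\end{equation}

\smallskip\noindent\emph{Step 4: clipping.} Note that
$J(m',q,h)=\frac{m'}2((q+h)^2-h^2)$. If the clipping interval of index $j$ contains
$-h_j$, then $|q_j'+h_j|\le|\tilde q_j+h_j|$, and $J$ does not increase. Otherwise
$a(m_j')^{1/(p-2)}<|h_j|\le a/2$. In that case $m_j'<\nu$ and $|q_j'+h_j|\le a$, so
$J$ increases by at most $\nu a^2/2$. Replacing $\tilde q$ by $q'$ in
Eq.~\eqref{eq:kick} thus costs at most $Ln\nu a^2/2=0.02\,n\nu$.

\smallskip\noindent\emph{Step 5: the change in $h$.} We have
$h'-h=\theta(q-d-f')-(d'-d)$, so $\nm{h'-h}\le4a\theta$. Replacing $h$ by $h'$
costs at most
\[
 L\sum_jm_j'|q_j'|\cdot4a\theta\le L\cdot2\cdot1.1a\cdot4a\theta
 \le0.4\,\theta\le0.02\,\theta p .
\]

\smallskip
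Adding these costs and using Eq.~\eqref{eq:nu}, we find
$V'\le V-\beta\Phi+0.13\,\theta p$. We also have $\Phi\ge V-0.1$, $V\le1/2$ and
$\beta\ge\theta p-(\theta p)^2/2\ge0.99\,\theta p$. Hence
\[
 V'\le\frac{1-\beta}2+\frac\beta{10}+0.13\,\theta p
 \le\frac12-\frac{\theta p}4\le\frac{(1-\theta/2)^p}2 ,
\]
where the last step is Bernoulli's inequality.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $W$ be any invertible matrix, let $N\ge n$, $\kappa\ge\kappa(W)$ and
$\eta\in(0,1]$, and put $p=20+\lceil4\log_2(N\kappa)\rceil$. In the synchronous
model with two-way links, \alg\ $\epsilon$-always converges with
\[
 \epsilon(\Delta t,\delta,\C)=(1+\eta)\nm{W^{-1}}\delta
 +17\kappa\Bigl(1-\frac1{800\kappa p}\Bigr)^{(\Delta t-t_0)_+}Z(\C),
\]
where $t_0=8\lceil400\kappa p/\eta\rceil+1$.
\end{theorem}
\begin{proof}
Suppose first that the thread begins with a lone call of \Col. After that call,
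$\nm s\le Z$, $\nm f\le aZ$ and $\nm q\le an^{1/(p-2)}Z\le2aZ$. So both $x$ and $y$
are within $2Z$ of $u$, which settles the case $\Delta t=1$. The variables of
\Smooth\ are untouched. In either thread, therefore, the first iteration starts
with $\nm{s^0}\le Z$ and $\nm{y^0-u}\le2Z$.

Let $R_t=R+Z$ for $t<2T$, and $R_t=R$ for $t\ge2T$. Define
\[
 S_t=\frac{\eta R}\kappa+16Z(1-\theta/2)^{(t-2T)_+}.
\]
Then $S_{t+1}\ge(1-\theta/2)S_t$ and $\eta R_t\le\kappa S_t$. Since
$2/\ell\le\theta\eta$, Lemma~\ref{lem:smooth} gives $\nm{z^t-u}\le R_t$ and
\[
 \nm{d^t}\le\theta\eta R_t\le aS_t/4,\qquad
 \nm{d^{t+1}-d^t}\le(\theta\eta)^2R_t\le a\theta S_t .
\]

We claim that $V^t\le S_t^p/2$ for all $t\ge1$. By Lemma~\ref{lem:step}, it is
enough to check $t=1$. Lemma~\ref{lem:smooth} gives $\nm{z^0-u}\le Z$, so
\[
 \nm{s^1}\le\max\bigl(Z,\nm{y^0-z^1}\bigr)\le3Z+\theta\eta(R+Z)\le S_1/4 .
\]
By Eq.~\eqref{eq:wf}, $\Phi^1\le2n\bigl((1+a)S_1/4\bigr)^p\le(S_1/2)^p$.
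Lemma~\ref{lem:size}(a) now gives $V^1\le(2^{-p}+0.1)S_1^p\le S_1^p/2$, and the
claim follows.

By Lemma~\ref{lem:size}, $\nm{Me^t}\le S_t$. Consequently
\[
 \nm{x^t-u}\le\kappa S_t+R_t\le(1+\eta)R+17\kappa Z(1-\theta/2)^{(t-2T)_+}.
\]
By Remark~\ref{rem:threads}, the output of round $\Delta t$ is $x^t$ with
$2t\ge\Delta t-1$. To finish, use $1-\theta/2\le(1-\theta/4)^2$ and $4T+1=t_0$.
\qed
\end{proof}

The condition number enters the argument at one main point. In Step~4, the
velocity $-h_j$, which would remove a $\theta$ fraction of the error while keeping
up with the target, has to respect the speed limit at every node of non-negligible
mass. This asks for $\theta\nm e=O(a\nm{Me})$, which is a condition on the maximum
norm alone.

\section{Examples and Lower Bounds}\label{sec:lower}

Two examples separate Theorem~\ref{thm:main} from the classical iterations.

\begin{example}\label{ex:rot}
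Let $W_\lambda=\left(\begin{smallmatrix}1&\lambda\\-\lambda&1\end{smallmatrix}\right)$
with $\lambda>0$. Then
\[
 \nm{W_\lambda^{-1}}=\frac{1+\lambda}{1+\lambda^2}\le\frac54,\qquad
 \kappa(W_\lambda)=\frac{(1+\lambda)^2}{1+\lambda^2}\le2 .
\]
For $\lambda<1$ the matrix is normalized diagonally dominant, and
Eq.~\eqref{eq:hbd} has $c_1=1/(1-\lambda)$ and $c_2=\lambda$. The Jacobi iteration
attains these values, because $B$ is $\lambda$ times a quarter turn and the input
can turn with it. For $\lambda>1$ the iteration diverges. The constants of
Theorem~\ref{thm:main} are uniform in $\lambda$.
\end{example}

\begin{example}\label{ex:tree}
On a complete binary tree of depth $h$, let $(Ux)_i=x_i-0.9\,x_{\mathrm{parent}(i)}$,
with the second term omitted at the root. Then $\kappa(U)\le19$. The root column of
$U^{-1}$ has Euclidean norm at least $(0.9\sqrt2)^h\ge2^{h/3}$. The Kronecker
product $W=U\otimes W_2$ has bounded degree and $\kappa(W)\le38$, so \alg\ converges
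at rate $1-\Omega(1/\log n)$ with $N=n$ and $\kappa=38$. The Euclidean condition
number of $W$ is $\Omega(n^{1/3})$. The Jacobi iteration diverges on $W$, since $B$
has the eigenvalues $\pm2\sqrt{-1}$.
\end{example}

The following bounds use standard indistinguishability arguments. They apply to all
algorithms, with any amount of memory, message length and precomputation.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $W$ be invertible. If an algorithm $\epsilon$-always converges with
$\epsilon=c_1\delta+o(1)$ as $\Delta t\to\infty$, for each fixed $\C$, $v$ and
$\delta$, then $c_1\ge\nm{W^{-1}}$.
\item[(b)] Let $\kappa>1$, $n\ge3$ and $\lambda=\frac{\kappa-1}{\kappa+1}$. There is
a normalized diagonally dominant $W$ with $\kappa(W)\le\kappa$ that has the
following property. For every algorithm, every configuration and every
$1\le\Delta t\le n-2$, some constant input $v$ with $\nm v\le1$ and
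$\nm{W^{-1}v}=1$ leaves an error of at least $\lambda^{\Delta t+1}$ after
$\Delta t$ rounds.
\item[(c)] Part (b) also holds with $\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$
and a matrix that is, in addition, symmetric positive definite.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $v$ with $\nm v=1$ and $\nm{W^{-1}v}=\nm{W^{-1}}$. The all-zero input
sequence is $1$-bounded around both $v$ and $-v$. The output is therefore within
$c_1+o(1)$ of two points at distance $2\nm{W^{-1}}$.

(b) Let $W_{ii}=1$ and $W_{i,i+1}=-\lambda$, with all other entries zero. Then
$(W^{-1})_{ij}=\lambda^{j-i}$ for $j\ge i$, and
$\kappa(W)\le(1+\lambda)/(1-\lambda)=\kappa$. Let $v$ be plus or minus the unit
vector of node $\Delta t+2$. The network is a path, so the output of node $1$ after
$\Delta t$ rounds does not depend on the sign. The two correct values are
$\pm\lambda^{\Delta t+1}$.

(c) Let $W$ be tridiagonal, with off-diagonal entries $-\lambda$ and diagonal
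$(1,1+\lambda^2,\dots,1+\lambda^2,1)$. It is normalized diagonally dominant and
positive definite. We have $(W^{-1})_{ij}=\lambda^{|i-j|}/(1-\lambda^2)$, so
$\kappa(W)\le(1+\lambda)^2/(1-\lambda)^2=\kappa$. Argue as in (b), with the input
multiplied by $1-\lambda^2$.
\qed
\end{proof}

\section{Extension to Optimal Rates}\label{sec:ext}

The logarithm in the rate of Theorem~\ref{thm:main} comes from adapting the weights
during the run. If suitable weights are fixed in advance, the second layer can be
Polyak's heavy-ball iteration~\cite{Polyak}. Its usual analysis is Euclidean, and
converting it directly to the maximum norm would multiply $c_1$ by a power of $n$.
We avoid this loss with a filter of logarithmic order, which takes no additional
variables.

\begin{lemma}\label{lem:hb}
Let $0<\alpha\le1/2$ and $\rho=1-\alpha$. Let $H$ satisfy $\nm H\le1$ and
$\nm{H^{-1}}\le\alpha^{-2}$. Suppose that $\diag(m)H$ is symmetric positive
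definite for a positive vector $m$ with $\sum_jm_j\le\Gamma\min_jm_j$. Run \Smooth\
with $\ell=\lceil24/(\eta\alpha)\rceil$ and $k=2\lceil\log_2(2\Gamma/\alpha)\rceil$,
and let
\begin{equation}\label{eq:hb}
 y^{t+1}=y^t+\rho^2(y^t-y^{t-1})-H(y^t-z^{t+1})\qquad(t\ge0).
\end{equation}
If $y^0$ and $y^{-1}$ are within $4Z$ of $u$, then for all $t\ge0$,
\[
 \nm{y^t-u}\le(1+\eta)R+36\sqrt\Gamma\,\alpha^{-2}(1-\alpha/2)^{(t-2T)_+}Z .
\]
\end{lemma}
\begin{proof}
Define $(\D y)^t=y^{t+1}-(1+\rho^2)y^t+\rho^2y^{t-1}$. This operator annihilates
constants, and Eq.~\eqref{eq:hb} reads $((\D+H)y)^t=Hz^{t+1}$. Let $F_{-1}=0$,
$F_0=I$ and $F_{t+1}=((1+\rho^2)I-H)F_t-\rho^2F_{t-1}$. Every solution of
$(\D+H)Y=b$ satisfies
\begin{equation}\label{eq:duh}
 Y^t=F_tY^0-\rho^2F_{t-1}Y^{-1}+\sum_{\tau=0}^{t-1}F_{t-1-\tau}\,b^\tau ,
\end{equation}
and likewise from any other starting time.

The matrix $H$ is self-adjoint for the inner product $\sum_jm_jx_jy_j$. Its
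eigenvalues lie in $[\alpha^2,1]\subseteq[(1-\rho)^2,(1+\rho)^2]$. For such an
eigenvalue $\lambda$, both roots $x_1,x_2$ of $x^2-(1+\rho^2-\lambda)x+\rho^2$ have
modulus $\rho$, and the corresponding eigenvalue of $F_t$ is
$\sum_{i=0}^tx_1^ix_2^{t-i}$. Passing to the maximum norm costs a factor
$\sqrt\Gamma$, so
\begin{equation}\label{eq:F}
 \nm{F_t}\le\sqrt\Gamma\,(t+1)\rho^t,\qquad
 \sum_{t\ge0}\nm{F_t}\le\sqrt\Gamma\,\alpha^{-2}.
\end{equation}

By linearity and Lemma~\ref{lem:smooth}, we can write $y-u=X+Y$. Here $X$ is driven
by $H\zeta^{t+1}$ and vanishes for $t\le0$, while $Y$ is driven by $H\xi^{t+1}$ and
carries the initial values.

\emph{The term $X$.} Put $\hat\zeta^t=\zeta^{t+1}$. Then $(\D+H)X=H\hat\zeta$ at all
integer times. We have $(\D y)^t=\nabla^2y^{t+1}+(1-\rho^2)\nabla y^t$ and
$1-\rho^2\le2\alpha$. So for $j\le k/2$, Lemma~\ref{lem:smooth} gives
\[
 \nm{(\D^j\hat\zeta)^t}\le\bigl((2/\ell)^2+2\alpha(2/\ell)\bigr)^jR
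 \le(\eta\alpha^2/4)^jR .
\]
With $G=-H^{-1}\D$, it follows that $\nm{(G^j\hat\zeta)^t}\le(\eta/4)^jR$. Hence
$P=\sum_{j<k/2}G^j\hat\zeta$ satisfies $\nm{P^t}\le(1+\eta/3)R$. Since
$\D+H=H(I-G)$,
\[
 (\D+H)(X-P)=HG^{k/2}\hat\zeta .
\]
The right side has norm at most $\eta4^{-k/2}R\le\eta\alpha^2R/(4\Gamma^2)$, and
$X-P$ vanishes at all sufficiently negative times. Eqs.~\eqref{eq:duh}
and~\eqref{eq:F} give $\nm{X^t-P^t}\le\eta R/4$. Thus $\nm{X^t}\le(1+\eta)R$.

\emph{The term $Y$.} The sequence $\xi$ is bounded by $Z$ and vanishes from time
$2T$ on. With $l_0=(t-2T)_+$, Eqs.~\eqref{eq:duh} and~\eqref{eq:F} give
\[
 \nm{Y^t}\le(4+4+1)Z\sqrt\Gamma\sum_{l\ge l_0}(l+1)\rho^l .
\]
Since $\rho\le(1-\alpha/2)^2$, the sum is at most
$4\alpha^{-2}(1-\alpha/2)^{l_0}$.
\qed
\end{proof}

In the two variants below, a record holds the previous position $y_i^-$ in place of
$s_i$, $q_i$ and $m_i$. Accordingly, $|y_i^--u_i|$ replaces $s_i$ in the definition
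of $Z(\C)$. The weights in part (a) are a regularized form of Bauer's
scaling~\cite{Bauer} by Perron vectors of $|M||M^{-1}|$.

\begin{theorem}\label{thm:lin}
Let $W$ be invertible, $N\ge n$, $\kappa\ge\kappa(W)$ and $\eta\in(0,1]$. In each of
the following cases, there is an algorithm in the model of Section~\ref{sec:model}
with a constant number of variables per node that $\epsilon$-always converges. Its
$\epsilon$ has the form~\eqref{eq:form} with $c_1=(1+\eta)\nm{W^{-1}}$.
\begin{enumerate}
\item[(a)] The code of each node $i$ may contain one additional number $\pi_i$,
computed in advance from $W$ and $\kappa$. Messages carry three scalars, and
\[
 c_2=1-\frac1{8\kappa},\qquad c_0=144\kappa^2\sqrt{2N\kappa},\qquad
 t_0=O\Bigl(\frac{\kappa\log(2N\kappa)}\eta\Bigr).
\]
\item[(b)] $W$ is symmetric positive definite, and the nodes know a bound
$\Gamma\ge\sum_i\omega_i/\min_i\omega_i$. Messages carry one scalar, and
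\[
 c_2=1-\frac1{4\sqrt\kappa},\qquad c_0=144\kappa\sqrt\Gamma,\qquad
 t_0=O\Bigl(\frac{\sqrt\kappa\log(2\Gamma\kappa)}\eta\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $Q=|M||M^{-1}|$, so that $\nm Q\le\kappa$. Define
\[
 \pi^{\sf T}=\sum_{j\ge0}\mathbf 1^{\sf T}\Bigl(\frac Q{2\kappa}\Bigr)^j,\qquad
 m^{\sf T}=\pi^{\sf T}|M|,\qquad H=\diag(m)^{-1}M^{\sf T}\diag(\pi)M .
\]
Then $\pi_i\ge1$, $\sum_i\pi_i\le2n$, and $\pi^{\sf T}Q\le2\kappa\,\pi^{\sf T}$
entrywise. The matrix $\diag(m)H$ is symmetric positive definite, and $\nm H\le1$
by the choice of $m$. The absolute sum of row $i$ of
$\diag(\pi)^{-1}M^{-\sf T}\diag(m)$ is $(\pi^{\sf T}Q)_i/\pi_i\le2\kappa$. Hence
$\nm{H^{-1}}\le2\kappa^2$. Moreover $\sum_jm_j=\sum_i\pi_i\le2N$, and
\[
 1=(M^{-1}M)_{jj}\le\kappa\sum_i|M_{ij}|\le\kappa\,m_j .
\]
So Lemma~\ref{lem:hb} applies with $\alpha=1/(2\kappa)$ and $\Gamma=2N\kappa$.

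Keep Lines~01--07 of \alg, with $\ell$ and $k$ as in that lemma. In \Col, node $i$
now sends $(\pi_iM_{ij}r_i,\ \pi_i|M_{ij}|)$ to each $j\in\mathcal N[i]$ and adds
the received pairs to get $(g_i,m_i)$. It then sets
\[
 (y_i,y_i^-):=\bigl(y_i+\rho^2(y_i-y_i^-)-g_i/m_i,\ y_i\bigr)
\]
and outputs $y_i$. Each thread executes Eq.~\eqref{eq:hb}. A lone initial call of
\Col\ has $|g_i/m_i|\le Z$, so it leaves $y$ and $y^-$ within $4Z$ of $u$. Convert
iterations into rounds as in Theorem~\ref{thm:main}. This gives $c_2=1-\alpha/4$ and
$t_0=4T+1$.

(b) Apply Lemma~\ref{lem:hb} with $H=M$, $m=\omega$ and $\alpha=1/(2\sqrt\kappa)$.
One record suffices. In every round, node $i$ runs \Row, sets
$(y_i,y_i^-):=(y_i+\rho^2(y_i-y_i^-)-r_i,\ y_i)$, and outputs $y_i$. This is
Eq.~\eqref{eq:hb} with one iteration per round, so $c_2=1-\alpha/2$ and $t_0=2T$.
\qed
\end{proof}

To compare with Theorem~\ref{thm:lower}, fix $\eta$ and take $N=n$. Let the target
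error $\varepsilon$ and the other parameters satisfy
\[
 \kappa\ge2,\qquad \varepsilon\le1/(n\kappa),\qquad n\ge\kappa\ln(1/\varepsilon).
\]
On the two instances of that theorem, every algorithm needs
$\Omega(\kappa\log(1/\varepsilon))$ and $\Omega(\sqrt\kappa\log(1/\varepsilon))$
rounds, respectively. These instances have $1\le\omega_i\le4$. So we may take
$\Gamma=4n$, and the all-zero configuration has $Z(\C)\le\kappa$. The bounds of
Theorem~\ref{thm:lin} then match the lower bounds up to constant factors. The bound
of Theorem~\ref{thm:main} is within a factor $O(\log n)$ of the first of them.

\section{Discussion}\label{sec:disc}

In a synchronous network with two-way links, invertibility is all that
self-stabilizing tracking requires. Given bounds on $n$ and $\kappa(W)$, a constant
number of variables per node brings the limiting error within any chosen factor
above $1$ of the optimum. The recovery time depends on the size of the network only
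through a logarithm.

\subsection{Relation to the Jacobi Iteration}

Our guarantees have costs that the Jacobi iteration does not have: the delay $t_0$,
the prefactor $c_0$, and the known bounds $N$ and $\kappa$. Suppose that $W$ is
diagonally dominant and $1/(1-\nm B)$ is of the order of $\kappa(W)$. Then
Eq.~\eqref{eq:hbd} has a better rate than Theorem~\ref{thm:main} by a logarithmic
factor, and a rate of the same order as Theorem~\ref{thm:lin}(a). If $W$ is also
symmetric with a positive diagonal, Theorem~\ref{thm:lin}(b) improves the order of
that rate quadratically.

The Jacobi iteration also works over one-way links, where node $i$ hears from $j$
only if $W_{ij}\ne0$. In that model no analogue of Theorem~\ref{thm:main} is
possible. Take $W_{ii}=1/2$ and $W_{i,i+1}=1$, with indices modulo $n$. Then
$\kappa(W)\le3$, and $u_{i+1}$ depends on $v_i$ with a coefficient of at least
$1/2$. But $v_i$ needs $n-1$ rounds to reach node $i+1$.

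\subsection{Relation to Local Algorithms}

Without limits on memory and message length, the nodes could relay all readings and
apply stored rows of $W^{-1}$. That would give $c_1=\nm{W^{-1}}$ exactly, after a
number of rounds equal to the diameter. Likewise, any local algorithm can be made
self-stabilizing by running all its rounds side by side, which multiplies memory
and message length by the running time~\cite{LSW}. Our algorithms avoid both
overheads.

Several questions remain. We do not know whether $\eta=0$ is attainable with
constant memory at these rates, or whether the logarithm in $t_0$ is necessary. We
also do not know whether the rate $1-\Omega(1/\kappa)$ is attainable without
precomputed weights. Finally, our results concern the synchronous theorem
of~\cite{HBD} and exact arithmetic. We have not treated asynchronous runs or
rounding errors.

\end{document}
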